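# A reweighted Mirror Descent algorithm for optimal transport and bipartite matching in Õ(1/√ε) rounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighting the blocks of a distance function improves the constant in the optimality bound of Mirror Descent. We show that, for transportation problems, choosing the blocks and their weights adaptively improves the exponent. We consider minimum cost flow on $n$ nodes with bounded costs, bounded optimal node throughput and bounded optimal potentials. A randomized primal-dual method reaches cost error and infeasibility $\varepsilon n$ in $\tilde O(1/\sqrt\varepsilon)$ iterations, however dense the graph is. Consequently, optimal transport on $N$ points with costs in $[0,1]$ is solved to additive error $\varepsilon$ in parallel depth $\tilde O(1/\sqrt\varepsilon)$ and work $\tilde O(N^2/\sqrt\varepsilon)$. In the streaming model, with $\tilde O(n)$ bits of memory and unrestricted internal computation, a $(1-\varepsilon)$-approximate maximum cardinality bipartite matching is found in $\tilde O(1/\sqrt\varepsilon)$ passes, and an exact one in $\tilde O(\sqrt n)$ passes. To our knowledge, the best comparable bounds were $\tilde O(1/\varepsilon)$ for the two approximate problems and $n^{3/4+o(1)}$ for the exact one.

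**Keywords** Mirror Descent · Weighted Distance · Optimal Transport · Bipartite Matching · Streaming Algorithms

## 1 Introduction

On a very large network, the cost of an algorithm is largely determined by its number of sequential rounds, such as parallel steps or passes over the data. Interior point methods solve flow problems on $n$ nodes in about $\sqrt n$ rounds [17]. First order methods avoid the polynomial dependence on $n$, but the best of them take about $1/\varepsilon$ rounds to reach accuracy $\varepsilon$ [4,13]. This paper shows that about $1/\sqrt\varepsilon$ rounds suffice for transportation problems.

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ arcs, with no loops and at most one arc between any two nodes. Let $B$ be its incidence matrix, so that $(B^\top y)_{uv}=y_u-y_v$. Consider the problem

$$\mathrm{OPT}=\min\{\langle c,x\rangle : Bx=b,\ x\ge0\}. \tag{1}$$

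Its dual maximizes $\langle b,y\rangle$ subject to $s(y):=c-B^\top y\ge0$. We make three assumptions:

- The costs satisfy $\|c\|_\infty\le1$.
- Some optimal flow $x^*$ satisfies $\sum_{e\ni v}x^*_e\le1$ at every node $v$.
- Some optimal dual solution $y^*$ satisfies $\|y^*\|_\infty\le1$.

Optimal transport and bipartite matching can both be written in this form. Put $s^*=s(y^*)$, so that $0\le s^*\le3$. We measure the error of a flow $f\ge0$ by the convex function

$$\mathcal E(f)=\langle s^*,f\rangle+\|Bf-b\|_1 .$$

Since $\langle c,f\rangle=\mathrm{OPT}+\langle s^*,f\rangle+\langle y^*,Bf-b\rangle$, this bounds both the excess cost and the infeasibility. For $0<\varepsilon<1$, we compute a flow with $\mathcal E(f)\le\varepsilon n$ in $\tilde O(1/\sqrt\varepsilon)$ rounds, with high probability. Throughout, $\tilde O$ hides powers of $\log(n/\varepsilon)$.

Our starting point is the weighted Mirror Descent (MD) algorithm of Luong, Parpas, Rueckert and Rustem [20]. They take a given Cartesian product and choose one weight per factor to minimize the optimality bound. Here the product itself is learned. Arcs are grouped into blocks by an estimate of their reduced cost, and this estimate is the weight of the block. The dual distance is weighted by the current flow. As the error falls, the optimal solution becomes closer in both distances, which shortens the next run of MD.

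Central path information has been combined with first order methods before [18,24]. Iteration counts of square-root form, with $m$ in place of $n$, occur for unit capacity flows [14,16]. The main difficulty is to remove the dependence on the density $m/n$, as Lee and Sidford [17] did for path following. We replace centrality on every arc by a weaker condition on the nodes, and we restore that condition using short random walks.

Section 2 reviews a basic primal-dual MD algorithm. Section 3 introduces the weighted distances, shows how to update them and proves the iteration bound. Section 4 gives the parallel and streaming implementations, applies them to transport and matching, and compares the results with earlier work.

## 2 Basic primal-dual Mirror Descent algorithm

Let $Z$ be a closed convex set containing $0$. Let $\psi\ge0$ be continuous and 1-strongly convex on $Z$ w.r.t. a norm $\|\cdot\|$, with $\psi(0)=0$. Consider the Lagrangian

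$$\mathcal L(z,y)=\langle a,z\rangle+\langle y,b-Az\rangle .$$

Let $H$ be positive definite and write $\|y\|_H^2=y^\top Hy$. Suppose that $T>0$ satisfies

$$\langle Az,y\rangle\le\tfrac T2\|z\|\,\|y\|_H\quad\text{for all } z,y. \tag{2}$$

Starting from $z^0=0$ and any $\pi^0$, the algorithm computes for $k=1,2,\dots$

$$y^k\ \text{ such that }\ \big\|y^k-\pi^{k-1}-(TH)^{-1}(b-Az^{k-1})\big\|_H\le\delta, \tag{3a}$$

$$z^k=\operatorname*{argmin}_{z\in Z}\ T\psi(z)+\sum_{j\le k}\mathcal L(z,y^j), \tag{3b}$$

$$\pi^k=\pi^{k-1}+(TH)^{-1}(b-Az^k). \tag{3c}$$

Bounds of the following type are standard [9,23]. We include a proof because we need the tolerance $\delta$ and the last term on the left.

**Theorem 1** *For all $k\ge0$, $z\in Z$ and $y$,*

$$\sum_{j=1}^k\big[\mathcal L(z^j,y)-\mathcal L(z,y^j)\big]+\frac T2\|y-\pi^k\|_H^2\le T\Big(\psi(z)+\frac12\|y-\pi^0\|_H^2+k\delta^2\Big). \tag{4}$$

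*Proof* Let $G_j$ be the objective in (3b) at step $j$, and let $\Delta_j=\|z^j-z^{j-1}\|$. Strong convexity gives

$$G_j(z^j)\ge G_{j-1}(z^{j-1})+\tfrac T2\Delta_j^2+\mathcal L(z^j,y^j).$$

Summing over $j$ and using $G_k(z)\ge G_k(z^k)$, we obtain

$$\sum_{j=1}^k\big[\mathcal L(z^j,y^j)-\mathcal L(z,y^j)\big]\le T\psi(z)-\frac T2\sum_{j=1}^k\Delta_j^2 .$$

By (3c), $\mathcal L(z^j,y)-\mathcal L(z^j,y^j)=T\langle H(\pi^j-\pi^{j-1}),y-y^j\rangle$. This equals

$$\frac T2\Big(\|y-\pi^{j-1}\|_H^2-\|y-\pi^j\|_H^2+\|y^j-\pi^j\|_H^2-\|y^j-\pi^{j-1}\|_H^2\Big).$$

From (2), (3a) and (3c) we have $\|y^j-\pi^j\|_H\le\Delta_j/2+\delta$, so $\|y^j-\pi^j\|_H^2\le\Delta_j^2/2+2\delta^2$. Summing over $j$ and adding the two estimates gives (4). □

*Remark 1.* With fixed distances, (4) gives an error of order $1/K$ after $K$ iterations. At error level $n\mu$, we will construct distances for which $T=\tilde O(1/\sqrt\mu)$ and the bracket on the right of (4) is $\tilde O(n\mu)$. Halving the error then takes $\tilde O(1/\sqrt\mu)$ iterations.

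## 3 Reweighted Mirror Descent

We fix the parameters

$$\lambda=\lceil\log_2(64n/\varepsilon)\rceil,\qquad p=\frac{\lambda}{\lambda-1},\qquad \Lambda=2^{18}\lambda^4 .$$

The algorithm passes through the levels $\mu=1,\frac12,\frac14,\dots$ and stops when $30\mu\le\varepsilon$. The *scales* of level $\mu$ are $R_\mu=\{\mu,2\mu,4\mu,\dots,1\}$. There are at most $\lambda$ levels, each with at most $\lambda$ scales.

We write $L_f=B\operatorname{diag}(f)B^\top$ for the Laplacian with arc weights $f$, and $L_F$ for the Laplacian with unit weights on a set $F\subseteq E$. The entrywise product is denoted by $\circ$.

### 3.1 Weighted distance function

Let $x_{|v}$ be the restriction of $x\in\mathbb R^E$ to the arcs incident to $v$. Define

$$\omega(x)=2\lambda\sum_{v}\|x_{|v}\|_p^2,\qquad \|x\|_V^2=\sum_v\|x_{|v}\|_1^2 .$$

**Lemma 1** *The function $\omega$ is 1-strongly convex w.r.t. $\|\cdot\|_V$, and $\omega(x)\le2\lambda\|x\|_V^2$.*

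*Proof* The function $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex w.r.t. $\|\cdot\|_p$ [6], so $2\lambda\|\cdot\|_p^2$ is 4-strongly convex. In dimension at most $n\le2^\lambda$ we have $\|\cdot\|_p\le\|\cdot\|_1\le2\|\cdot\|_p$. Summing over the nodes gives both claims. □

The weighting parameters are a flow $f\ge0$ and a map $\sigma:E\to R_\mu$. The map $\sigma$ writes $\mathbb R^E_+$ as a Cartesian product of blocks. We denote by $x^{(r)}$ the part of $x$ on the arcs with $\sigma_e=r$, and we give this block the weight $r$. The flow $f$ defines the dual distance through

$$Q(y)=\sum_ef_e\,s_e(y)^2+\mu\|y\|_2^2,\qquad H=\tfrac12\nabla^2Q=L_f+\mu I .$$

To relate the two distances, we use a discrete form of the gradient of Hajłasz [11].

**Definition 1** A set $F\subseteq E$ is *dominated* by a positive semidefinite matrix $M$ if, for every $y\in\mathbb R^V$, there is $g\in\mathbb R^V_+$ with

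$$|y_u-y_v|\le g_u+g_v\ \ \text{for all } uv\in F,\qquad \|g\|_2^2\le y^\top My .$$

Taking $g=|y|$ shows that $E$ is dominated by $I$. If each $F_i$ is dominated by $M_i$, then $\bigcup_iF_i$ is dominated by $\sum_iM_i$: take the entrywise maximum of the vectors $g$.

**Definition 2** The pair $(f,\sigma)$ is *admissible at level $\mu$* if

- (i) $\mathcal E(f)\le30n\mu$;
- (ii) $\langle\sigma,x^*\rangle\le\Lambda n\mu$;
- (iii) for each $r\in R_\mu$, the set $\{e:\sigma_e\le r\}$ is dominated by $(\Lambda r/\mu)H$.

The pair $f=0$, $\sigma\equiv1$ is admissible at level 1, because $\|b\|_1\le n$ and $\|x^*\|_1\le n/2$.

*Remark 2.* Condition (iii) would follow from the centrality condition $f_e\sigma_e\ge\mu$ on every arc. However, a primal-dual pair that is central in this sense has a duality gap of at least $m\mu$. We will see that (iii) can be maintained at a cost of $\tilde O(n\mu)$.

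### 3.2 Compatible norm, Lipschitz constant and optimality bound

Fix an admissible pair at level $\mu$. Besides improving the flow, each run of MD tests a set of arcs by offering a small amount of flow on them at a discount. A *test* is a triple $(\rho,\ell,F_0)$, with $\rho\in R_\mu$ and $\ell>0$, such that

$$F_0\subseteq\{e:\sigma_e\le\rho\},\qquad \rho\ell|F_0|\le n\mu,\qquad \deg_{F_0}(v)\le1/\ell\ \text{ for all } v. \tag{5}$$

We use the variables $z=(x,\xi)\in Z=\mathbb R^E_+\times[0,\ell]^{F_0}$, where $\xi$ is extended by zero outside $F_0$. Put $Az=B(x+\xi)$ and

$$\mathcal L(z,y)=\langle b,y\rangle+\langle s(y),x+\xi\rangle-2\rho\sum_e\xi_e .$$

The weighted distance function and its compatible norm are

$$\psi(z)=\sum_{r\in R_\mu}r\,\omega(x^{(r)})+\frac{\rho}{2\ell}\|\xi\|_2^2,\qquad \|z\|^2=\sum_{r\in R_\mu}r\|x^{(r)}\|_V^2+\frac\rho\ell\|\xi\|_2^2 .$$

By Lemma 1, $\psi$ is 1-strongly convex w.r.t. this norm, as in [20, Lemma 1].

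**Lemma 2** *Inequality (2) holds with $T=\big\lceil2\sqrt{(\lambda+2)\Lambda/\mu}\,\big\rceil$.*

*Proof* Fix $y$, and let $g^r$ be the vector given by (iii) at scale $r$. Then

$$\langle Bx^{(r)},y\rangle\le\sum_{uv}|x^{(r)}_{uv}|(g^r_u+g^r_v)\le\|x^{(r)}\|_V\|g^r\|_2\le\sqrt r\,\|x^{(r)}\|_V\sqrt{\Lambda/\mu}\,\|y\|_H .$$

By (5), $\sum_{uv\in F_0}(y_u-y_v)^2\le(2/\ell)\|g^\rho\|_2^2$. Hence

$$\langle B\xi,y\rangle\le\sqrt{2\rho/\ell}\,\|\xi\|_2\sqrt{\Lambda/\mu}\,\|y\|_H .$$

Add these inequalities and apply the Cauchy-Schwarz inequality, using $|R_\mu|\le\lambda$. □

A *run* consists of $K=18\lambda\Lambda T$ iterations of (3), with $\pi^0=\operatorname{argmin}Q$ and $\delta^2=n\mu/K$. Put

$$\eta=\frac TK,\qquad S^k=\sum_{j=1}^ks(y^j),\qquad \bar x=\frac1K\sum_{k=1}^K(x^k+\xi^k).$$

The output of the run is the nonnegative flow

$$h=\frac{\bar x+\eta\,f\circ\big(1-s(\pi^K)\big)_+}{1+\eta}. \tag{6}$$

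**Lemma 3** *Every run has the following properties.*

- *(a) $\langle x^*,|S^k|\rangle\le3Kn\mu$ for all $k\le K$.*
- *(b) $\mathcal E(h)\le13n\mu$.*
- *(c) If $e\in F_0$ and $S^k_e\le K\rho/2$ for at least half of the indices $K/2<k\le K$, then $h_e\ge\ell/5$.*

*Proof* (a) Fix $k$. We apply Theorem 1 with $y=y^*$ and $z=(x,0)$, where $x_e=2x^*_e$ if $S^k_e<0$ and $x_e=0$ otherwise. Since $\|x_{|v}\|_1\le2$ at every node, Lemma 1 and (ii) give

$$\psi(z)\le16\lambda\langle\sigma,x^*\rangle\le16\lambda\Lambda n\mu .$$

From $0\le s^*\le3$ and (i) we obtain

$$\|y^*-\pi^0\|_H^2=Q(y^*)-Q(\pi^0)\le Q(y^*)\le91n\mu. \tag{7}$$

The right side of (4) is therefore at most $Kn\mu$.

On the left side, (5) gives $\mathcal L(z^j,y^*)\ge\mathrm{OPT}+\langle s^*,x^j+\xi^j\rangle-2n\mu$. Moreover, $\langle b,y\rangle=\mathrm{OPT}-\langle x^*,s(y)\rangle$ for every $y$. Thus

$$\sum_{j=1}^k\mathcal L(z,y^j)=k\,\mathrm{OPT}+\langle x-x^*,S^k\rangle=k\,\mathrm{OPT}-\langle x^*,|S^k|\rangle .$$

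Substituting into (4) yields

$$\sum_{j=1}^k\langle s^*,x^j+\xi^j\rangle+\langle x^*,|S^k|\rangle+\frac T2\|\pi^k-y^*\|_H^2\le3Kn\mu. \tag{8}$$

All terms on the left are nonnegative, which proves (a).

(b) Write $\pi=\pi^K$ and $s=s(\pi)$. Summing (3c) gives $b-B\bar x=\eta H(\pi-\pi^0)$. We also have

$$H(\pi-\pi^0)=\tfrac12\nabla Q(\pi)=\mu\pi-B(f\circ s).$$

Using $(1-s)_+=1-s+(s-1)_+$, we find

$$(1+\eta)(Bh-b)=\eta\big[(Bf-b)-\mu\pi+B\big(f\circ(s-1)_+\big)\big].$$

The inequalities $|\pi_v|\le(1+\pi_v^2)/2$ and $(s_e-1)_+\le s_e^2/4$ now give

$$\|Bh-b\|_1\le\eta\big[\|Bf-b\|_1+\tfrac12n\mu+\tfrac12Q(\pi)\big].$$

Next, $s_e^*(1-s_e)_+\le s^*_e+s^*_e|s_e|\le\frac52s_e^*+\frac12s_e^2$. Hence

$$\langle s^*,h\rangle\le\langle s^*,\bar x\rangle+\eta\big[\tfrac52\langle s^*,f\rangle+\tfrac12Q(\pi)\big].$$

Finally, $Q(\pi)\le2Q(y^*)+2\|\pi-y^*\|_H^2$. Together with (i) and (7), these bounds give

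$$\mathcal E(h)\le\langle s^*,\bar x\rangle+2\eta\|\pi-y^*\|_H^2+258\,\eta n\mu .$$

By (8), the first two terms sum to at most $12n\mu$. Since $258\eta\le1$, (b) follows.

(c) Solving (3b) for $\xi_e$ gives

$$\xi^k_e=\ell\,\min\Big\{1,\ \frac{(2k\rho-S^k_e)_+}{T\rho}\Big\}. \tag{9}$$

If $k>K/2$ and $S_e^k\le K\rho/2$, then $\xi^k_e=\ell$. This happens for at least $K/4$ indices, so $\bar x_e\ge\ell/4$ and $h_e\ge\ell/5$. □

Thus a tested arc either has a large cumulative slack or receives flow. In the first case, (a) lets us raise its weight $\sigma_e$. The next subsection deals with the second case.

### 3.3 Dominated arcs

A *sweep* evaluates a few quantities on each arc, from its cost and from $\tilde O(1)$ numbers stored at its endpoints, and sums them at the nodes. The next lemma shows that a total weight of $\tilde O(n)$, spread uniformly over a set of arcs, dominates half of them.

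**Lemma 4** *Let $F\subseteq E$, and let $N>0$ satisfy $N\ge|F|$. With probability at least $1-2^{-4\lambda}$, $\tilde O(1)$ sweeps find a set $C\subseteq F$ such that $|F\setminus C|\le N/2$ and $C$ is dominated by $2^{13}\lambda(n/N)L_F$. Whether an arc of $F$ lies in $C$ is determined by $\tilde O(1)$ bits at its endpoints.*

*Proof* We may assume that $F\neq\emptyset$. Ignore orientations and isolated nodes. Let $D$ be the degree matrix of $F$, and let $P=I-\frac12D^{-1}L_F$ be the lazy random walk. Write $P^j_v$ for its distribution after $j$ steps from $v$, and put $t=512\lambda$.

We first use an entropy argument, as in [7]. Let $(X_0,X_1)$ be one step of the stationary walk, and let $\mathcal H_j\in[0,\ln n]$ be the expected entropy of $P^j_{X_0}$. Since $P^{j+1}_{X_0}=\mathbb E[P^j_{X_1}\mid X_0]$,

$$\mathcal H_{j+1}-\mathcal H_j=\mathbb E\,\mathrm{KL}\big(P^j_{X_1}\,\big\|\,P^{j+1}_{X_0}\big).$$

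For some $j<t$, this is at most $(\ln n)/t$. With probability $\frac12$ we have $X_1=X_0$. Otherwise, $(X_0,X_1)$ is a uniformly random edge $(u,v)$ of $F$ with a random orientation. The triangle inequality and Pinsker's inequality therefore give

$$\mathbb E\|P^j_u-P^j_v\|_1\le2\,\mathbb E\|P^j_{X_1}-P^{j+1}_{X_0}\|_1\le2\sqrt{2(\ln n)/t}\le\tfrac18 .$$

Further steps of the walk do not increase $\ell_1$ distances. By Markov's inequality, at most $N/4$ arcs have $\|P^t_u-P^t_v\|_1>\frac12$.

We estimate these distances by Indyk's method [12]. If $\zeta$ has independent standard Cauchy entries, then $(P^t\zeta)_u-(P^t\zeta)_v$ is a Cauchy variable with scale $\|P_u^t-P_v^t\|_1$. The median of its absolute value over $O(\lambda)$ samples estimates this scale within $\frac14$, for all arcs at once, with the stated probability. Each vector $P^t\zeta$ takes $t$ sweeps, and $O(\lambda)$ bits per entry suffice.

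Let $C$ consist of the arcs whose estimate is at most $\frac34$ and whose endpoints both have degree at least $N/(4n)$. Each of the two conditions excludes at most $N/4$ arcs, so $|F\setminus C|\le N/2$.

It remains to prove domination. Given $y$, put

$$g_v=2\Big(\sum_wP^t_v(w)(y_v-y_w)^2\Big)^{1/2}$$

at the nodes of degree at least $N/(4n)$, and $g_v=0$ elsewhere. For $uv\in C$ we have $\|P^t_u-P^t_v\|_1\le1$, so $\min(P^t_u,P^t_v)$ has mass at least $\frac12$. Consequently,

$$\tfrac12|y_u-y_v|\le\sum_w\min\big(P^t_u(w),P^t_v(w)\big)\big(|y_u-y_w|+|y_v-y_w|\big)\le\tfrac12(g_u+g_v).$$

The matrix $P$ is self-adjoint for the inner product defined by $D$. Its eigenvalues $\beta$ lie in $[0,1]$, where $1-\beta^t\le t(1-\beta)$. This gives Ball's Markov type inequality [5]:

$$\frac N{4n}\|g\|_2^2\le\sum_v\deg_F(v)g_v^2\le8\,y^\top D(I-P^t)y\le8t\,y^\top D(I-P)y=4t\,y^\top L_Fy .$$

Since $16t=2^{13}\lambda$, the lemma follows. □

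### 3.4 Updating the weighting parameters

Algorithm 1 tests the arcs at each scale until every one of them is either rejected or dominated. The repeated removal of half of the arcs resembles the use of expander decompositions in spectral sparsification [22]. All runs within a level use the same pair $(f,\sigma)$.

**Algorithm 1: One level of reweighted Mirror Descent**

*Input:* a pair $(f,\sigma)$ that is admissible at level $\mu$.

For each $\rho\in R_\mu$, set $F=\{e:\sigma_e\le\rho\}$ and repeat the following steps while $F\ne\emptyset$.

1. Put $N=|F|$ and $\ell=n\mu/(\rho N)$. Obtain $F_0$ from $F$ by removing all arcs at nodes with $\deg_F(v)>1/\ell$.
2. Draw $6\lambda$ independent uniform indices $k_i$ from $\{K/2+1,\dots,K\}$. Perform a run with the test $(\rho,\ell,F_0)$, and record its output $h$.
3. Put $F_1=\{e\in F_0:S^{k_i}_e\le K\rho/2\text{ for all }i\}$. The arcs of $F\setminus F_1$ are *rejected at scale $\rho$*.
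4. Apply Lemma 4 to $F_1$ and $N$ to obtain a set $C$. Replace $F$ by $F_1\setminus C$.

*Output:* the pair $(f',\sigma')$ defined as follows. The weight $\sigma'_e$ is the maximum of $\sigma_e/2$ and all scales at which $e$ was rejected. With $\bar h$ the average of all recorded flows, $f'\ge0$ is any flow such that

$$\mathcal E(f')\le\mathcal E(\bar h)+2n\mu,\qquad L_{f'}\succeq\tfrac12L_{\bar h}. \tag{10}$$

One may take $f'=\bar h$. The freedom in (10) is used for rounding and sparsification in Section 4.

**Theorem 2** *Under the assumptions of Section 1, start from $f=0$, $\sigma\equiv1$, $\mu=1$. Apply Algorithm 1 and halve $\mu$ until $30\mu\le\varepsilon$. With probability at least $1-2^{-2\lambda}$, the following hold: every pair is admissible at its level, the final flow satisfies $\mathcal E(f)\le\varepsilon n$, and there are at most $2\lambda^3$ runs, with $O(\lambda^{10}/\sqrt\varepsilon)$ iterations in total.*

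*Proof* Step 1 ensures (5), so Lemma 3 applies whenever the input pair is admissible.

The indices $k_i$ are independent of the iterates of the run. An arc that violates the hypothesis of Lemma 3(c) therefore enters $F_1$ with probability at most $2^{-6\lambda}$. Since $m<2^{2\lambda}$, with probability at least $1-2^{-4\lambda}$ we have

$$h_e\ge\ell/5\quad\text{for all }e\in F_1. \tag{11}$$

Suppose that (11) and Lemma 4 succeed in every repetition. Each repetition then at least halves $|F|$. There are at most $2\lambda$ runs per scale, $2\lambda^2$ per level and $2\lambda^3$ in all. The total failure probability is at most $4\lambda^32^{-4\lambda}\le2^{-2\lambda}$. We now verify admissibility at level $\mu'=\mu/2$, by induction on the level.

*Condition (i).* By Lemma 3(b), convexity and (10), we have $\mathcal E(f')\le15n\mu=30n\mu'$.

*Condition (ii).* Consider one repetition. At most $2N\ell=2n\mu/\rho$ nodes lose their arcs in step 1, and each carries at most one unit of $x^*$. Every arc of $F_0\setminus F_1$ satisfies $\rho\le(2/K)\sum_i|S_e^{k_i}|$. Lemma 3(a) thus gives

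$$\rho\sum_{e\in F\setminus F_1}x^*_e\le2n\mu+36\lambda n\mu\le48\lambda n\mu .$$

Summing over the repetitions of the level, we obtain

$$\frac{\langle\sigma',x^*\rangle}{n\mu'}\le\frac{\langle\sigma,x^*\rangle}{n\mu}+192\lambda^3 .$$

This ratio is initially at most 1, so it never exceeds $1+192\lambda^4\le\Lambda$.

*Condition (iii).* For $r=1$, it holds because $E$ is dominated by $I$. Let $r\in R_{\mu'}$ with $r<1$, and put $\rho=2r$. An arc with $\sigma'_e\le r$ has $\sigma_e\le\rho$ and was not rejected at scale $\rho$. It therefore lies in one of the sets $C$ found at that scale.

We have $n/N=\rho\ell/\mu$, and (11) gives $\ell L_{F_1}\preceq5L_h$. By Lemma 4, each such $C$ is dominated by $5\cdot2^{13}\lambda(\rho/\mu)L_h$, where $h$ is the output of the corresponding run. By (10),

$$\sum_hL_h\preceq2\lambda^2L_{\bar h}\preceq4\lambda^2L_{f'} .$$

The union of these sets $C$ is therefore dominated by $20\cdot2^{13}\lambda^3(\rho/\mu)L_{f'}$. Since $\rho/\mu=r/\mu'$ and $20\cdot2^{13}\lambda^3\le\Lambda$, condition (iii) follows.

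Finally, a run has $K=O(\lambda^{7.5}/\sqrt\mu)$ iterations. Summing $2\lambda^2K$ over the levels gives the stated count. □

## 4 Reweighted Mirror Descent for transport and matching

Steps (3a) and (3c) are linear systems in the diagonally dominant matrix $H$. The $\xi$-part of (3b) is given by (9). We first show that the $x$-part can also be computed in few rounds. In this section, "polynomial" means bounded by a fixed power of $n/\varepsilon$.

### 4.1 The projection step

The projection (3b) separates over the blocks. On block $r$, it reads

$$\min_{x\ge0}\ \frac12\sum_v\|x_{|v}\|_p^2-\langle\theta,x\rangle,\qquad\theta=-\frac{S^k}{4\lambda Tr}. \tag{12}$$

**Lemma 5** *If $\|\theta\|_\infty$ is polynomial, then so is the solution of (12). In $\tilde O(1)$ sweeps one can compute one number per node, from which every entry of the solution can be evaluated to any prescribed inverse polynomial accuracy.*

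*Proof* Arcs with $\theta_e\le0$ have $x_e=0$. Discard them, together with the nodes that become isolated. Let $\alpha=p/(2-p)\in(1,2]$. For $\tau\in\mathbb R_+^V$, define $\Gamma(\tau)_v$ as the unique root $\gamma>0$ of

$$\gamma^\alpha=\sum_{e=\{u,v\}}\Big(\frac{\theta_e}{\tau_u+\gamma}\Big)^\lambda. \tag{13}$$

The root satisfies $\gamma^{\alpha+\lambda}\le n\|\theta\|_\infty^\lambda$, so $\gamma\le2\max(1,\|\theta\|_\infty)$.

Let $\beta_e$ be the share of arc $e$ in the sum in (13). Logarithmic differentiation gives

$$\Big(\frac\alpha\gamma+\lambda\sum_e\frac{\beta_e}{\tau_u+\gamma}\Big)d\gamma=-\lambda\sum_e\frac{\beta_e\,d\tau_u}{\tau_u+\gamma}.$$

Since $\sum_e\beta_e/(\tau_u+\gamma)\le1/\gamma$, the map $\Gamma$ is a contraction in $\|\cdot\|_\infty$ with factor $\lambda/(\lambda+\alpha)$. At its fixed point $\tau$, put

$$x_{uv}=\Big(\frac{\theta_{uv}}{\tau_u+\tau_v}\Big)^{\lambda-1}. \tag{14}$$

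Then $\|x_{|v}\|_p^{2-p}=\tau_v$ and $x_{uv}^{p-1}(\tau_u+\tau_v)=\theta_{uv}$. These are the optimality conditions of (12), and they show that the solution is polynomially bounded.

The fixed point is found to inverse polynomial accuracy by $O(\lambda^2)$ approximate applications of $\Gamma$. Each takes $O(\lambda)$ bisection sweeps. If $\tau_u+\tau_v$ is below the required accuracy, then $x_{uv}\le\tau_v^{1/(2-p)}\le\tau_v$ may be replaced by zero. Otherwise $\tau_u+\tau_v$ is known with small relative error, and so is (14). □

### 4.2 Parallel and streaming implementation

In the *parallel model*, we count arithmetic operations (work) and the longest chain of dependent operations (depth).

In the *streaming model*, each pass presents the arcs and their costs in an arbitrary order, and the entries of $b$ and $c$ have $\tilde O(1)$ bits. We count the memory kept between consecutive reads. The computation performed between reads is unrestricted.

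We use two published results.

- Peng and Spielman [21]: a positive definite, diagonally dominant system with polynomial condition number can be solved to inverse polynomial accuracy, with high probability, in polylogarithmic depth and work nearly linear in its number of nonzeros.
- Lau, Wang and Zhou [15], building on work of Reis and Rothvoss: let $M_i\succeq0$ be $n\times n$ matrices with $\sum_iM_i\preceq I$, let $W$ be a subspace of coefficient vectors with codimension $O(n)$, and let $0<\kappa<1$. Then there is $d\ge0$ with $O(n/\kappa^2)$ nonzero entries such that $d-\mathbf 1\in W$ and $\|\sum_i(d_i-1)M_i\|_{\rm op}\le\kappa$.

Apply the second result to the rank-one terms of $L_f$, normalized by $L_f$ on its range. It shows that any $f\ge0$ can be replaced by a flow $\tilde f=d\circ f$ on $O(n/\kappa^2)$ arcs with

$$B\tilde f=Bf,\qquad\langle c,\tilde f\rangle=\langle c,f\rangle,\qquad(1-\kappa)L_f\preceq L_{\tilde f}\preceq(1+\kappa)L_f. \tag{15}$$

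The two equalities imply that $\mathcal E(\tilde f)=\mathcal E(f)$.

**Theorem 3** *Under the assumptions of Section 1, a flow $f\ge0$ with*

$$\langle c,f\rangle\le\mathrm{OPT}+\varepsilon n,\qquad\|Bf-b\|_1\le\varepsilon n$$

*can be computed with probability at least $1-1/n$:*

- *(a) in the parallel model, with depth $\tilde O(1/\sqrt\varepsilon)$ and work $\tilde O((m+n)/\sqrt\varepsilon)$;*
- *(b) in the streaming model, with $\tilde O(1/\sqrt\varepsilon)$ passes and $\tilde O(n)$ bits. In this case $f$ has $\tilde O(n)$ nonzero entries and is stored explicitly.*

*Proof* We implement the method of Theorem 2.

*Magnitudes.* By (8) and $H\succeq\mu I$, all $\pi^k$ are polynomially bounded. The target of (3a) is $\pi^0+(TH)^{-1}b$ for $k=1$, and $2\pi^{k-1}-\pi^{k-2}$ afterwards. Hence $y^k$ and $S^k$ are polynomially bounded, and so is $z^k$ by Lemma 5. These bounds do not depend on $f$. From (6),

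$$\|h\|_1\le\|\bar x\|_1+\eta Q(\pi^K)+2\eta\|f\|_1 .$$

Both implementations below have $\|f'\|_1\le2\|\bar h\|_1+1$. Since $4\eta<\frac12$, the flows and the condition number of $H$ remain polynomial.

*Precision.* We choose each $y^k$ on a grid of inverse polynomial width, and store $Y^k=\sum_{j\le k}y^j$ exactly. The vectors $z^k$, $\pi^k$ and $h$ of the analysis are exact functions of the chosen $y^j$, so we only need to approximate them.

We have $S^k=kc-B^\top Y^k$. By Lemma 5 and (9), $\tilde O(1)$ sweeps give $Az^k$ to inverse polynomial accuracy. We keep the running sum of these vectors. Since $H\pi^0=B(f\circ c)$, one linear solve then gives a vector $y^{k+1}$ that satisfies (3a).

All contributions to $h$ are rounded upwards. This can only increase the Laplacian, and it changes $\mathcal E$ by at most five times the $\ell_1$ rounding error. For a fine enough grid, (10) holds.

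(a) A sweep takes $\tilde O(m+n)$ work and $\tilde O(1)$ depth. By [21], so does a linear solve, with its failure probability made inverse polynomially small. Take $f'$ to be the rounded $\bar h$. The claim follows from Theorem 2.

(b) The flow $f$ is stored explicitly on $\tilde O(n)$ arcs, together with their costs. Linear solves therefore need no pass.

The weights $\sigma$ and the sets $F$ are stored implicitly. For each of the at most $2\lambda^3$ runs, every node keeps its degree flag from step 1, its entries of the $6\lambda$ vectors $Y^{k_i}$, and its bits from Lemma 4. When an arc is read, these labels and its cost determine all earlier decisions about it. In particular, they determine $\sigma_e$ and the membership of the arc in $F$, $F_0$ and $F_1$. Each sweep thus takes one pass.

It remains to construct $f'$. The sum of the recorded flows is generated as a sequence of polynomially many nonnegative single-arc contributions. Collect them in buffers of size $O(n\lambda^2)$, each of height zero. Whenever two completed buffers have the same height, merge them, apply (15) and increase the height by one. There are $O(\lambda)$ heights, so $O(\lambda)$ buffers are stored at any time.

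Choose $\kappa$ to be a small multiple of $1/\lambda$. The accumulated spectral distortion then lies in $[\frac12,2]$. The reductions preserve $Bf$ and $\langle c,f\rangle$, and we round upwards after each of them. The sum of the final buffers, divided by the number of runs, satisfies (10) and has $\tilde O(n)$ nonzero entries. □

### 4.3 Optimal transport

Given two probability vectors on $N$ points and a cost matrix $\mathsf C$, the optimal transport problem minimizes $\langle\mathsf C,X\rangle$ over the nonnegative matrices $X$ with these marginals.

Jambulapati, Sidford and Tian [13] solve it to additive error $\varepsilon$ in depth $\tilde O(1/\varepsilon)$ and work $\tilde O(N^2/\varepsilon)$. To our knowledge, this was the best depth bound that is polylogarithmic in $N$ and has work nearly linear in $N^2$. Interior point methods have depth $\tilde O(\sqrt N)$ [8,17], and the almost linear time algorithm of [10] is sequential. The following bound improves the exponent of [13]. Its depth is also polynomially smaller than $\sqrt N$ whenever $\varepsilon\ge N^{-1+\Omega(1)}$.

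**Corollary 1** *For $\mathsf C\in[0,1]^{N\times N}$, a transport plan with exact marginals and cost within $\varepsilon$ of the optimum can be computed, with high probability, in depth $\tilde O(1/\sqrt\varepsilon)$ and work $\tilde O(N^2/\sqrt\varepsilon)$.*

*Proof* Multiply all masses by $N$, and split each point of mass $a>0$ into $\lceil a\rceil$ equal copies. This gives an instance of (1) on a complete bipartite graph with $n\le4N$ nodes, each of positive mass at most 1.

Shift an optimal dual solution so that the smallest sink potential is 0. By complementary slackness, $y_i^*=\min_j(\mathsf C_{ij}+y^*_j)$ at each source and $y^*_j=\max_i(y^*_i-\mathsf C_{ij})$ at each sink. Hence $0\le y^*\le1$, and the assumptions of Section 1 hold.

Apply Theorem 3(a) with accuracy $\varepsilon/12$, merge the copies and divide by $N$. The excess cost and the $\ell_1$ error of the marginals are each at most $\varepsilon/3$. The rounding of [2, Lemma 7] restores the marginals while moving the matrix in $\ell_1$ by at most twice their error. It consists of two diagonal scalings and a rank-one update, so it takes $O(N^2)$ work and $O(\log N)$ depth. □

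### 4.4 Bipartite matching

Streaming algorithms that find a $(1-\varepsilon)$-approximate matching in $\tilde O(1/\varepsilon)$ passes are given in [1,3,4]. For exact bipartite matching in $\tilde O(n)$ space, Liu, Song and Zhang [19] use $\tilde O(\sqrt m)$ passes, and Assadi, Jambulapati, Jin, Sidford and Tian [4] use $n^{3/4+o(1)}$ passes.

**Corollary 2** *Let a bipartite graph on $n$ nodes be given in the streaming model of Section 4.2. With $\tilde O(n)$ bits and with high probability, one can find:*

- *(a) for edge weights in $[0,1]$, a matching whose weight is within $\varepsilon n$ of the maximum, in $\tilde O(1/\sqrt\varepsilon)$ passes;*
- *(b) a matching with at least $1-\varepsilon$ times the maximum cardinality, in $\tilde O(1/\sqrt\varepsilon)$ passes;*
- *(c) a maximum cardinality matching, in $\tilde O(\sqrt n)$ passes.*

*Proof* (a) Let $w$ be the weights and $W^*$ the maximum weight. Add a copy of the graph with its two sides exchanged, and join each node to its copy by an edge of weight zero. Direct all edges from left to right. Put $c=-w$, with $b=1$ on the left and $b=-1$ on the right. The feasible flows are the fractional perfect matchings, and $\mathrm{OPT}=-2W^*$.

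By duality for the original graph, there is $a\in[0,1]^n$ with $a_u+a_v\ge w_{uv}$ on every edge and $\sum_va_v=W^*$. In both copies, set $y^*=-a$ on the left and $y^*=a$ on the right. This is an optimal dual solution, so the assumptions of Section 1 hold.

Apply Theorem 3(b) with accuracy $\varepsilon/2$. The resulting flow has weight at least $2W^*-\varepsilon n$, and the node loads exceed 1 by at most $\varepsilon n$ in total. Divide the flow on each edge by the maximum of 1 and the loads of its endpoints. This loses at most $\varepsilon n$ in weight, so one of the two copies carries a fractional matching of weight at least $W^*-\varepsilon n$. The bipartite matching polytope is integral, so the stored support contains a matching of at least this weight.

(b) Let $W^*$ be the maximum cardinality. We use the vertex reduction of [4], and recall its proof. Let $V_0$ be the set of endpoints of a greedy maximal matching, and put $U=V_0$. In each further pass, find a greedy maximal matching $M'$ between $V_0$ and the complement of $U$, and add its endpoints to $U$.

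Let $M$ be a maximum matching. Before the pass, each edge of $M$ that is not inside $U$ has the form $uv$ with $u\in V_0$ and $v\notin U$. If $M'$ does not cover $v$, then by maximality it matches $u$ to some $v'$. If $v'$ is free in $M$, replace $uv$ by $uv'$. Otherwise, charge $uv$ to the edge of $M$ at $v'$, which has just entered $U$. No edge is charged twice. Hence the number of edges of $M$ that are not inside $U$ at least halves.

After $\lceil\log_2(2/\varepsilon)\rceil$ such passes, $|U|=O(W^*\log(2/\varepsilon))$ and $U$ spans a matching of size at least $(1-\varepsilon/2)W^*$. Apply (a) to the subgraph induced by $U$, with accuracy a small multiple of $\varepsilon/\log(2/\varepsilon)$. Keep the best of $O(\log n)$ independent repetitions.

(c) Apply (a) with unit weights and $\varepsilon=1/(2n)$. □

*Remark 3.* We do not prove that the exponent $\frac12$ is optimal. However, directed reachability reduces to bipartite matching. A smaller exponent in Corollary 2(b) would therefore also improve the bound of $n^{1/2+o(1)}$ passes for reachability [4] by a polynomial factor.

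## 5 Conclusion

We have presented a Mirror Descent method whose blocks and weights are rebuilt as the error decreases. For flow problems with bounded costs, node throughput and potentials, it reaches error $\varepsilon n$ in $\tilde O(1/\sqrt\varepsilon)$ rounds on graphs of any density. This lowers the parallel depth of approximate optimal transport at nearly linear work, and the number of streaming passes for approximate and exact bipartite matching. The method is randomized and its logarithmic factors are large. We make no claim about its practical speed, or about the running time of the streaming version between reads.

## References

1. Ahn, K.J., Guha, S.: Access to data and number of iterations: dual primal algorithms for maximum matching under resource constraints. ACM Trans. Parallel Comput. **4** (2018)
2. Altschuler, J., Weed, J., Rigollet, P.: Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In: NeurIPS (2017)
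3. Assadi, S.: A simple (1−ε)-approximation semi-streaming algorithm for maximum (weighted) matching. In: SOSA (2024)
4. Assadi, S., Jambulapati, A., Jin, Y., Sidford, A., Tian, K.: Semi-streaming bipartite matching in fewer passes and optimal space. In: SODA (2022)
5. Ball, K.: Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. **2** (1992)
6. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115** (1994)
7. Benjamini, I., Duminil-Copin, H., Kozma, G., Yadin, A.: Disorder, entropy and harmonic functions. Ann. Probab. **43** (2015)
8. van den Brand, J., Gholizadeh, H., Jiang, Y., de Vos, T.: Parallel minimum cost flow in near-linear work and square root depth for dense instances. In: SPAA (2025)
9. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40** (2011)
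10. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: FOCS (2022)
11. Hajłasz, P.: Sobolev spaces on an arbitrary metric space. Potential Anal. **5** (1996)
12. Indyk, P.: Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM **53** (2006)
13. Jambulapati, A., Sidford, A., Tian, K.: A direct Õ(1/ε) iteration parallel algorithm for optimal transport. In: NeurIPS (2019). arXiv:1906.00618
14. Kathuria, T., Liu, Y.P., Sidford, A.: Unit capacity maxflow in almost $O(m^{4/3})$ time. In: FOCS (2020)
15. Lau, L.C., Wang, R., Zhou, H.: Spectral sparsification by deterministic discrepancy walk. In: SOSA (2025)
16. Lee, Y.T., Rao, S., Srivastava, N.: A new approach to computing maximum flows using electrical flows. In: STOC (2013)
17. Lee, Y.T., Sidford, A.: Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033 (2019)
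18. Lin, T., Ma, S., Ye, Y., Zhang, S.: An ADMM-based interior-point method for large-scale linear programming. arXiv:1805.12344 (2018)
19. Liu, S.C., Song, Z., Zhang, H.: Breaking the n-pass barrier: a streaming algorithm for maximum weight bipartite matching. arXiv:2009.06106 (2020)
20. Luong, D.V.N., Parpas, P., Rueckert, D., Rustem, B.: A weighted Mirror Descent algorithm for nonsmooth convex optimization problem. J. Optim. Theory Appl. **170** (2016)
21. Peng, R., Spielman, D.A.: An efficient parallel solver for SDD linear systems. In: STOC (2014)
22. Spielman, D.A., Teng, S.-H.: Spectral sparsification of graphs. SIAM J. Comput. **40** (2011)
23. Wang, J.-K., Abernethy, J.: Acceleration through optimistic no-regret dynamics. In: NeurIPS (2018)
24. Xiong, Z., Freund, R.M.: The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942 (2024)
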